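\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\bits}{\{0,1\}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bcl}{\beta_{\mathrm{cl}}}
\newcommand{\bq}{\beta_{\mathrm q}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\eps}{\varepsilon}
\title{Unbounded advantage of a quantum parity node\\ for repairing erased classical files}
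\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent classical files are stored uncoded, together with one parity node. After one erasure pattern from a prescribed list occurs, a designated lost file must be recovered from the surviving files and the parity node. For a classical node this is the index coding problem. We prove that a quantum node can be smaller by an unbounded factor. For every $\delta>0$ and every $B$, there is a list of patterns for which $2+\delta$ qubits per bit of file length allow repair with zero error, whereas every classical code needs more than $B$ bits per bit of file length. The classical bound allows nonlinear codes, shared randomness, arbitrarily long files, and vanishing error. The quantum node is measured by a single decoder, which shares no entanglement with the encoder. The constant two is sharp: if the optimal quantum rate is at most two, then it equals the optimal classical rate. The instances are explicit but very large. Their products, whose quantum rates are no longer bounded, give a gap that is polynomial in the number of files. The converse shows that bounded classical rates would force an information inequality to hold in dual form, contradicting a counterexample of Kaced. For a receiver whose side information is unknown to the sender, we deduce a first-order separation among classical, quantum, and feedback-assisted coding over quantum erasure channels of suitable dimension.
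\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

\subsection{Background and motivation}
A qubit stores at most one bit of retrievable classical information~\cite{Hol73}. Nevertheless, Wilde recently found that qubits can protect classical data against erasures better than bits can~\cite{Wil26}. His code for four messages uses three classical carriers and one carrier prepared in a tetrahedral qubit state. The encoder cannot know which classical carriers will survive, and hence cannot know what the fourth carrier will be asked. Nonorthogonal states let the decoder choose the question after seeing the erasure pattern.

That advantage is a small gain in success probability at blocklength four. For a single message it cannot affect the asymptotic rate, and it does not even affect the second-order term~\cite{Wil26}. One would like to know whether this limitation is inherent. Can a quantum carrier reduce the \emph{rate} of redundancy needed to recover long classical files reliably? If it can, is the saving bounded?

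We study these questions in the simplest model with several files that retains the structure of Wilde's code. Each file occupies its own classical carrier, and there is one additional carrier, the parity node. The erasure pattern determines which file is wanted and which files are available to help. When the parity node is classical, this is index coding~\cite{BK98,BBJK11}, a basic problem of network information theory.

There is a reason to expect no advantage. The standard converses for index coding use only monotonicity and submodularity of mutual information, so they hold for a quantum node as well. A separation requires a lower bound for all nonlinear classical codes that goes beyond these properties.

\subsection{Summary of results}
For a list $G$ of erasure patterns, let $\bcl(G)$ be the optimal asymptotic ratio of the number of bits in the parity node to the length of one file. Define $\bq(G)$ in the same way with qubits. No shared entanglement is allowed. Only one pattern occurs at a time, so the node is never copied.

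Our main result, Theorem~\ref{thm:main}, concerns explicit instances $G_{k,m}$ whose files are indexed by the permutations of $\bits^k$. For every fixed $\delta>0$ and $k=\lfloor(2+\delta)m\rfloor$, it gives
\begin{equation}
 \bq(G_{k,m})\leq2+\delta,
 \qquad
 \lim_{m\to\infty}\bcl(G_{k,m})=\infty.
 \label{eq:intro-main}
\end{equation}
The quantum code uses pure states and has zero error. The classical bound applies to arbitrary codes with vanishing average error. In particular, no function of the quantum rate is an upper bound on the classical rate.

Theorem~\ref{thm:threshold} shows that $\bq(G)\leq2$ implies $\bcl(G)=\bq(G)$. Together, the two theorems determine the worst-case cost of replacing a quantum node by a classical one:
\begin{equation}
 \sup\{\bcl(G):\bq(G)\leq R\}=
 \begin{cases}
  1,&1\leq R<2,\\
  2,&R=2,\\
  \infty,&R>2.
 \end{cases}
 \label{eq:intro-threshold}
\end{equation}

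The quantum code writes every file into the phases of one uniform superposition, and its analysis is short. Most of the work is in the converse. A classical code defines a rank function on sets of files, and all such functions satisfy the dual of a non-Shannon information inequality. Suppose that the classical rates in \eqref{eq:intro-main} stayed bounded, by however large a constant. We symmetrize the rank functions and examine them at a scale on which they are nearly linear. At that scale they must reproduce, up to a positive factor, the Shannon entropies of five particular random bits. These entropies violate the dual inequality. The factor cancels, which is why one fixed violation excludes every constant.

This argument gives no rate of divergence in \eqref{eq:intro-main}, and $G_{k,m}$ has $(2^k)!$ files. If the quantum rate is allowed to grow, the gap can be made polynomial. Theorem~\ref{thm:polynomial} gives, for every $s\geq1$, a constant $c>0$ and instances with arbitrarily large file sets $V$ such that
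\begin{equation}
 \bcl(G)\geq|V|^{c},\qquad\bq(G)\leq|V|^{c/s}.
\end{equation}

Finally, Corollary~\ref{cor:erasure} sends the parity node through an erasure channel. For every erasure probability below one and a suitable input dimension, product quantum states outperform all classical inputs by an arbitrarily large factor in rate. Classical feedback then gains a further factor of at least two. Thus the three-way ordering found in~\cite{Wil26} at blocklength four appears at first order once the receiver has side information.

\subsection{Relation to prior work}
The quantity $\bcl$ is the broadcast rate of Alon \textit{et al}.~\cite{AHLSW08}, taken here with vanishing error. Nonlinear codes can be much better than linear ones~\cite{LS09,BKL11}, so a lower bound for linear codes would not establish a quantum advantage. Blasiak, Kleinberg, and Lubetzky developed the polymatroid lower bound~\cite{BKL10}, and Sun and Jafar showed that non-Shannon inequalities can improve it~\cite{SJ15}. Our proof of Theorem~\ref{thm:threshold} is the known characterization of classical rate two~\cite{BKL10,MCJ14}, with the observation that its converse applies to qubits. The amplification by lexicographic products in Theorem~\ref{thm:polynomial} follows~\cite{BKL11}. Such products increase both rates, and so they do not yield \eqref{eq:intro-main}.

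The information inequality that we use is due to Makarychev, Makarychev, Romashchenko, and Vereshchagin~\cite{MMRV02}. Kaced proved that its polymatroid dual fails for Shannon entropy~\cite{Kac18}, and the distribution in Lemma~\ref{lem:kaced} is his. Sun recently observed that conditioning on a quantum purifier implements this duality, and used it to violate a classical entropy inequality with a quantum state~\cite{Sun26}. Fanizza obtained violations of classical entropy inequalities without entanglement~\cite{Fan26}. These are the closest precedents for the mechanism behind our result, and the failure of such inequalities for quantum states is not new here. Our contribution is a separation of optimal coding rates that is unbounded at a fixed quantum rate. We are not aware of an earlier instance with $\bq(G)<\bcl(G)$.

The phase code is modeled on the protocols for the hidden matching problem~\cite{BJK04,GKKRW07}. Those works separate quantum from classical one-way communication, and Gavinsky has recently done so for a total function~\cite{Gav26}. In our problem the receiver's side information consists of entire files, and the instance stays fixed while the file length tends to infinity. The lower bounds in those works do not address this limit.

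Other asymptotic quantum advantages for classical data use different resources or criteria. Shared entanglement can increase the zero-error capacity of a classical channel~\cite{LMMOR12}, and entanglement among helper nodes improves the tradeoff between storage and repair bandwidth~\cite{HNAU26}. We use no shared entanglement and permit the classical code to make errors.

Two further ideas enter the proof. Passing to a scale on which a Lipschitz map nearly preserves geodesics is familiar from coarse differentiation in metric geometry; see, for example,~\cite{EFW12}. Replacing a distribution by the uniform distribution on a type class is a standard device in the study of entropy functions~\cite{CY02}.

\subsection{Organization of the paper}
Section~\ref{sec:model} defines the model. Section~\ref{sec:phase} gives the quantum code and states the main theorem. Section~\ref{sec:classical} describes the constraint on classical codes, and Section~\ref{sec:converse} uses it to prove the converse. Section~\ref{sec:consequences} treats the threshold at rate two, the polynomial separation, and the erasure channel. Section~\ref{sec:conclusion} summarizes and lists open questions. Appendix~\ref{app:strings} constructs the exactly independent strings needed in Section~\ref{sec:converse}.

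\section{Notation and storage model}\label{sec:model}
Logarithms are in base two, and $[n]\coloneqq\{1,\ldots,n\}$. Alphabets and quantum systems are finite. We write $X_A$ for $(X_v)_{v\in A}$ and $h_2$ for the binary entropy.

\subsection{Files, erasure patterns, and rates}
An \emph{instance} $G$ consists of a nonempty finite set $V$ of files and, for each $v\in V$, a set $E(v)\subseteq V\setminus\{v\}$. In pattern $v$, file $v$ and the files in $E(v)$ are erased. The files in
\begin{equation}
 K(v)\coloneqq V\setminus(E(v)\cup\{v\})
\end{equation}
survive, as does the parity node. The task is to recover file $v$.

The files $X=(X_v)_{v\in V}$ are independent and uniform on $\bits^t$. A classical $(t,\ell,\eps)$ code stores an $\ell$-bit string that depends on $X$. For each $v$, a decoder given this string and $X_{K(v)}$ must output $X_v$ with probability at least $1-\eps$. The encoder and decoder may share randomness independent of $X$. A quantum code instead stores a state of $\ell$ qubits, and the decoder makes a measurement depending on $v$ and $X_{K(v)}$.

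The rate $\bcl(G)$ is the infimum of $\limsup\ell/t$ over sequences of classical codes with $t\to\infty$ and $\eps\to0$. The rate $\bq(G)$ is the corresponding infimum over quantum codes. Since bits can be stored in basis states, $\bq(G)\leq\bcl(G)$.

\begin{remark}[One decoder at a time]\label{rem:one-decoder}
A classical node can be copied to one receiver for each $v$, which gives the usual broadcast formulation of index coding. A general quantum node cannot. Our quantum model has one decoder, whose pattern $v$ is unknown to the encoder. We make no claim about simultaneous broadcast to separated receivers.
\end{remark}

\subsection{The rank function of a code}
All of our converses use a code only through one set function. A \emph{polymatroid} on $V$ is a nondecreasing submodular function $g$ on the subsets of $V$ with $g(\emptyset)=0$. Write
\begin{equation}
 g(A|C)\coloneqq g(A\cup C)-g(C).
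\end{equation}
Within the arguments of $g$, commas denote unions and elements stand for singletons. The quantity $g(A|C)$ is nondecreasing and subadditive in $A$, and nonincreasing in $C$. It satisfies the triangle inequality
\begin{equation}
 g(A|C)\leq g(A|A')+g(A'|C).
 \label{eq:triangle}
\end{equation}
We call $g$ \emph{feasible} for $G$ if $g(v|E(v))\geq1$ for every $v$.

For independent random variables $(X_v)_{v\in V}$ and a classical or quantum system $Y$, define
\begin{equation}
 g_{X,Y}(A)\coloneqq I(X_A;Y|X_{V\setminus A})=I(X;Y)-I(X_{V\setminus A};Y).
 \label{eq:rank}
\end{equation}

\begin{lemma}[Codes give feasible polymatroids]\label{lem:code-rank}
The function $g_{X,Y}$ is a polymatroid. Consider a sequence of systems $Y$ with $t\to\infty$, such that each $X_v$ can be recovered from $Y$ and $X_{K(v)}$ with vanishing error. If $\limsup I(X;Y)/t\leq R$, then every limit point $g$ of $g_{X,Y}/t$ is feasible and satisfies $g(V)\leq R$.
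\end{lemma}
\begin{proof}
For $v\notin A$, independence gives
\begin{equation}
 g_{X,Y}(v|A)=I\big(X_v;Y\big|X_{V\setminus(A\cup\{v\})}\big)
 =I\big(X_v;YX_{V\setminus(A\cup\{v\})}\big).
 \label{eq:increment}
\end{equation}
This is nonnegative, and it is nonincreasing in $A$ by data processing. Hence $g_{X,Y}$ is a polymatroid. For $A=E(v)$ and error $\eps$, Fano's inequality bounds \eqref{eq:increment} below by $(1-\eps)t-1$. Finally, $g_{X,Y}(V)=I(X;Y)$.
\end{proof}

For a $(t,\ell,\eps)$ code, let $Y$ consist of the parity node and the shared randomness. Then $I(X;Y)\leq\ell$, by Holevo's bound in the quantum case.

\section{A quantum code with zero error}\label{sec:phase}
This section gives the achievability part of the main theorem. We first describe a sufficient condition for a quantum code, and then define instances that satisfy it by construction.

\subsection{Encoding files in phases}
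An \emph{$(\ell,m)$ representation} of $G$ is a family of functions $u_v\colon\bits^\ell\to\bits^m$ with the following property. For uniform $W$ and every $v$, the string $u_v(W)$ is uniform and independent of $(u_{v'}(W))_{v'\in E(v)}$.

\begin{lemma}[Phase code]\label{lem:phase}
If $G$ has an $(\ell,m)$ representation, then it has a quantum $(m,\ell,0)$ code. Consequently, $\bq(G)\leq\ell/m$.
\end{lemma}
\begin{proof}
Encode the files $x=(x_v)_v$ in the state
\begin{equation}
 \ket{\psi_x}\coloneqq2^{-\ell/2}\sum_{w\in\bits^\ell}(-1)^{\sum_vx_v\cdot u_v(w)}\ket w,
 \label{eq:phase-state}
\end{equation}
where the dot denotes the inner product modulo two. Suppose that $x$ and $x'$ agree on $K(v)$ and differ at $v$, and set $z=x\oplus x'$. By independence,
\begin{equation}
 \langle\psi_x|\psi_{x'}\rangle
 =\E\!\left[(-1)^{z_v\cdot u_v(W)}\right]
 \E\!\left[(-1)^{\sum_{v'\in E(v)}z_{v'}\cdot u_{v'}(W)}\right].
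\end{equation}
The first factor vanishes because $u_v(W)$ is uniform and $z_v\neq0$. Thus, for fixed $x_{K(v)}$, the code states with different values of $x_v$ span mutually orthogonal subspaces. A projective measurement identifies $x_v$ with certainty. Longer files are divided into $m$-bit pieces, which are encoded separately.
\end{proof}

This measurement leaves $\ket{\psi_x}$ unchanged, so the same node can serve successive repairs. If all the functions $u_v$ are linear, then \eqref{eq:phase-state} is a Hadamard-basis state and the code is a classical linear code. Any advantage must therefore come from nonlinear functions $u_v$.

\subsection{The permutation instances}
Fix integers $k\geq m\geq1$. For a permutation $\pi$ of $\bits^k$, write
\begin{equation}
 \pi(w)=\big(u_\pi(w),\bar u_\pi(w)\big)\in\bits^m\times\bits^{k-m}.
\end{equation}
The instance $G_{k,m}$ has one file for each permutation, and
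\begin{equation}
 E(\pi)\coloneqq\{\sigma:u_\sigma\text{ is a function of }\bar u_\pi\}.
 \label{eq:instance}
\end{equation}
For uniform $W$, the string $u_\pi(W)$ is uniform and independent of $\bar u_\pi(W)$. Hence $\pi\notin E(\pi)$, and $(u_\pi)_\pi$ is a $(k,m)$ representation.

\begin{theorem}[Unbounded advantage at bounded quantum rate]\label{thm:main}
The instance $G_{k,m}$ has a quantum $(m,k,0)$ code, so that $\bq(G_{k,m})\leq k/m$. For every $\delta>0$ and $B<\infty$, there is an $m_0$ such that
\begin{equation}
 \bcl(G_{k,m})>B
 \qquad\text{whenever }m\geq m_0\text{ and }k\geq(2+\delta)m.
\end{equation}
\end{theorem}

Lemma~\ref{lem:phase} proves the first assertion. The next two sections prove the second.

\section{An inequality satisfied by every classical code}\label{sec:classical}
A classical node has a value on which one can condition. Every inequality for Shannon entropy therefore remains true when the node is added to the condition of each term. This section records one consequence of that fact. It is the only difference between bits and qubits that the converse exploits.

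\subsection{Classical rank functions}
Let $\cK(V)$ be the closed convex cone generated by the functions $g_{X,Y}$ for which the $X_v$ are independent, each $X_v$ is uniform on some finite set, and $Y$ is classical. We call its elements \emph{classical rank functions}. Set
\begin{equation}
 b(G)\coloneqq\min\{g(V):g\in\cK(V)\text{ is feasible for }G\}.
\end{equation}
The minimum exists by compactness, and Lemma~\ref{lem:code-rank} gives
\begin{equation}
 1\leq b(G)\leq\bcl(G).
 \label{eq:b-beta}
\end{equation}
We will need to regard groups of files as single files, including groups that overlap.

\begin{lemma}[Grouping and conditioning]\label{lem:grouping}
Let $g\in\cK(V)$, let $C\subseteq V$, and let $(A_i)_{i\in V'}$ be a finite family of subsets of $V$. Then
\begin{equation}
 g'(S)\coloneqq g\Big(\bigcup_{i\in S}A_i\,\Big|\,C\Big)
\end{equation}
belongs to $\cK(V')$.
\end{lemma}
\begin{proof}
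The map $g\mapsto g'$ is linear, so we may assume $g=g_{X,Y}$. We may also remove $C$ from every $A_i$. Write $A_S=\bigcup_{i\in S}A_i$ and $D=V\setminus(C\cup A_{V'})$.

Identify each alphabet with a cyclic group. For $v\in A_{V'}$, split $X_v$ into shares $X_{v,i}$, one for each $i$ with $v\in A_i$, chosen uniformly subject to having sum $X_v$. Set $X'_i=(X_{v,i})_{v\in A_i}$ and $Y'=(Y,X_D)$. The variables $X'_i$ are independent and uniform.

The tuple $X'_{V'\setminus S}$ contains all shares of the files in $A_{V'}\setminus A_S$, and it misses at least one share of each file in $A_S$. It is therefore equivalent to $X_{A_{V'}\setminus A_S}$ together with randomness independent of $(X,Y)$. It follows that
\begin{equation}
 I(X'_{V'\setminus S};Y')=I(X_{A_{V'}\setminus A_S};Y|X_D)
 =I(X_{V\setminus(C\cup A_S)};Y)-I(X_D;Y).
\end{equation}
Subtracting this from its value at $S=\emptyset$ gives $g_{X',Y'}(S)=g(A_S\cup C)-g(C)$.
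\end{proof}

\subsection{An entropy function that is not a classical rank function}
The inequality of~\cite{MMRV02}, also stated in~\cite[Lemma~2]{Kac18}, asserts that any five finite-valued random variables satisfy
\begin{equation}
 \begin{aligned}
 I(X_1;X_2)\leq{}&I(X_1;X_2|X_3)+I(X_1;X_2|X_4)+I(X_3;X_4)\\
 &+I(X_1;X_2|X_5)+I(X_1;X_5|X_2)+I(X_2;X_5|X_1).
 \end{aligned}
 \label{eq:mmrv}
\end{equation}
Following Kaced~\cite{Kac18}, let $\theta_1,\theta_2,\theta_5$ be independent bits, with $\theta_1,\theta_2$ fair and $\Pr(\theta_5=1)=1/4$. Set
\begin{equation}
 \theta_3\coloneqq\theta_5(1-\theta_1)\theta_2,\qquad
 \theta_4\coloneqq\theta_5\theta_1(1-\theta_2),\qquad
 h(S)\coloneqq H(\theta_S)\quad(S\subseteq[5]).
 \label{eq:kaced}
\end{equation}

\begin{lemma}[A violated dual inequality]\label{lem:kaced}
The polymatroid $h$ does not belong to $\cK([5])$.
\end{lemma}
\begin{proof}
For a polymatroid $g$, write $I_g(i;j|S)\coloneqq g(i|S)-g(i|S,j)$. Let $g=g_{X,Y}$ with $Y$ classical. Equation~\eqref{eq:increment} and the chain rule give
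\begin{equation}
 I(X_i;X_j|X_S,Y)=I_g\big(i;j\,\big|\,[5]\setminus(S\cup\{i,j\})\big).
\end{equation}
Apply \eqref{eq:mmrv} conditionally on each value of $Y$ and average. The result is
\begin{equation}
 \begin{aligned}
 I_g(1;2|3,4,5)\leq{}&I_g(1;2|4,5)+I_g(1;2|3,5)+I_g(3;4|1,2,5)\\
 &+I_g(1;2|3,4)+I_g(1;5|3,4)+I_g(2;5|3,4).
 \end{aligned}
 \label{eq:dual}
\end{equation}
This inequality is linear in $g$, so it holds throughout $\cK([5])$.

For $g=h$, its terms are ordinary conditional mutual informations of the bits $\theta_i$. On the left, only the event $(\theta_3,\theta_4,\theta_5)=(0,0,1)$ contributes. It has probability $1/8$, and on it $\theta_1=\theta_2$ is fair. The left side is thus $1/8$.

On the right, the first term comes from the event $(\theta_4,\theta_5)=(0,1)$. It has probability $3/16$, and on it $(\theta_1,\theta_2)$ is uniform on three points. This term equals $\frac3{16}(\log3-\frac43)$, as does the second. The third term is zero. For the last three terms, only the event $\theta_3=\theta_4=0$ matters, and it has probability $7/8$. On this event each of $\theta_1,\theta_2$ is fair given $\theta_5$, and they differ with probability $3/7$. The last two terms vanish, and the right side equals
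\begin{equation}
 \frac38\left(\log3-\frac43\right)+\frac78\left(1-h_2\!\left(\frac37\right)\right)
 <0.095+0.013<\frac18.
\end{equation}
Hence $h$ violates \eqref{eq:dual}.
\end{proof}

\section{The classical converse}\label{sec:converse}
We now show that bounded values of $b(G_{k,m})$ would place $h$ in $\cK([5])$. The difficulty is that the bound may be far larger than $k/m$, so a feasible rank function need not resemble an entropy function. We first pass to a limit with exact symmetries. We then determine its behavior on independent strings, and finally insert the distribution \eqref{eq:kaced}.

\subsection{An invariant limiting rank function}
Let $W=(W_1,W_2,\ldots)$ be a sequence of independent fair bits. A \emph{view} is a function of finitely many of these bits with values in some $\bits^a$. We call $a$ its length, and call the view \emph{uniform} if its distribution on $\bits^a$ is uniform. There are countably many views.

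The concatenation of two views is a single view, denoted by $f\vee f'$. It must be distinguished from the set $\{f,f'\}$. For the function $r$ constructed next, we never assume that $r(f\vee f')$ equals $r(f,f')$.

\begin{proposition}[Limit of bounded classical solutions]\label{prop:limit}
Fix $\delta>0$ and $B<\infty$. Suppose that $b(G_{k,m})\leq B$ along a sequence with $m\to\infty$ and $k\geq(2+\delta)m$. Then there is a function $r$ on finite sets of views with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Its restriction to the subsets of any finite set of views is a classical rank function.
\item If $f$ is a function of $f'$, then $r(f|f')=0$.
\item The value $r(f_1,\ldots,f_s)$ depends only on the joint distribution of $f_1,\ldots,f_s$.
\item If $T$ is uniform and independent of $(f_1,\ldots,f_s)$, then
\[r(f_1\vee T,\ldots,f_s\vee T\,|\,T)=r(f_1,\ldots,f_s).\]
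\item If $f,f'$ are independent uniform views of length $a$, then $r(f)\leq Ba$ and $r(f|f')\geq\delta a/4$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix a pair $(k,m)$ in the sequence. For a function $f$ on $\bits^k$, let
\begin{equation}
 V[f]\coloneqq\{\pi:u_\pi\text{ is a function of }f\}.
\end{equation}
Then $E(\pi)=V[\bar u_\pi]$. For every permutation $\sigma$, we have $V[f\circ\sigma]=V[f]\sigma$ and hence $E(\pi\sigma)=E(\pi)\sigma$.

Take a feasible $g\in\cK(V)$ with $g(V)\leq B$. Replacing $g(A)$ by the average of $g(A\sigma)$ over $\sigma$ preserves these properties, so we may assume that $g(A\sigma)=g(A)$. Define
\begin{equation}
 \rho(f_1,\ldots,f_s)\coloneqq g(V[f_1]\cup\cdots\cup V[f_s]).
\end{equation}
This function satisfies (i) by Lemma~\ref{lem:grouping}. It satisfies (ii) because $V[f]\subseteq V[f']$ in that case. It satisfies (iii) because two tuples of functions with the same joint distribution differ by a permutation of $\bits^k$. Moreover,
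\begin{equation}
 \rho(W_S|W_{S'})\geq1
 \qquad\text{if }S,S'\subseteq[k]\text{ and }|S\setminus S'|\geq m.
 \label{eq:far}
\end{equation}
Indeed, let $\pi$ reorder the coordinates so that $u_\pi$ reads $m$ elements of $S\setminus S'$. Then $\pi\in V[W_S]$ and $V[W_{S'}]\subseteq E(\pi)$, so feasibility gives \eqref{eq:far}.

\emph{Averaging over a common part.}
Let $T_c$ denote the last $c$ of the bits $W_1,\ldots,W_k$. If the views in a finite set $F$ depend only on the first $d$ bits, define
\begin{equation}
 \rho_c(F)\coloneqq\rho\big(\{f\vee T_c:f\in F\}\,\big|\,T_c\big),
 \qquad0\leq c\leq k-d.
\end{equation}
The function $\phi(c)\coloneqq\rho(T_c)$ is nondecreasing and takes values in $[0,B]$. Properties (ii) and (iii) give $\rho_c(F)\leq\phi(c+d)-\phi(c)$. Therefore
\begin{equation}
 \sum_{c=0}^{k-d}\rho_c(F)\leq dB.
 \label{eq:telescoping}
\end{equation}
For all sufficiently large $m$, depending on $F$, set
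\begin{equation}
 L\coloneqq\left\lfloor\frac{\delta m}4\right\rfloor,\qquad
 \omega(c)\coloneqq\max\left\{0,1-\frac{|c-m-L|}L\right\},\qquad
 r_m(F)\coloneqq\sum_c\omega(c)\rho_c(F).
\end{equation}
The weights are supported on $[m,m+2L]$ and sum to $L$. By \eqref{eq:telescoping}, $0\leq r_m(F)\leq dB$. A diagonal argument gives a subsequence along which $r_m(F)$ converges for every $F$. Let $r$ be the limit.

Properties (i)--(iii) pass from $\rho$ to $\rho_c$, to $r_m$, and to $r$. The first inequality in (v) follows from (iii) by taking $f$ to be the first $a$ bits.

\emph{Property} (iv).
Let $F=\{f_1,\ldots,f_s\}$, let $T$ have length $a$, and suppose that all of these views depend on the first $d$ bits. The view $T\vee T_c$ is uniform of length $c+a$ and independent of $F$. Hence
\begin{equation}
 \rho_c(f_1\vee T,\ldots,f_s\vee T\,|\,T)=\rho_{c+a}(F).
\end{equation}
Since $|\omega(c)-\omega(c-a)|\leq a/L$, the two sides of (iv), evaluated for $r_m$, differ by at most $adB/L$. This tends to zero.

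\emph{The lower bound in} (v).
Let $a\geq1$, $q=\lceil m/a\rceil$, and $m\leq c\leq m+2L$. Start with a set $S_0$ of $c+a$ coordinates. Obtain $S_1,\ldots,S_q$ by replacing, at each step, $a$ remaining elements of $S_0$ with $a$ unused coordinates. There are enough elements to replace because $qa\leq c+a$. The total number of coordinates is at most $2m+2L+2a$, which is at most $k$ for large $m$.

Every consecutive pair satisfies $\rho(W_{S_{j-1}}|W_{S_j})=\rho_c(f|f')$, and $|S_0\setminus S_q|\geq m$. Equations~\eqref{eq:far} and~\eqref{eq:triangle} give $q\rho_c(f|f')\geq1$. Thus $r_m(f|f')\geq L/q$, which tends to $\delta a/4$.
\end{proof}

By (i) and (ii), replacing views on the left of the conditioning bar by a view that determines them cannot decrease $r$. The same replacement on the right cannot increase it. We use both facts below.

\subsection{Conditioning on an independent string of arbitrary length}
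Let $r$ be as in Proposition~\ref{prop:limit}. For independent uniform views $f$ and $f'$ of lengths $a$ and $b$, define
\begin{equation}
 \Psi(a,b)\coloneqq r(f|f').
\end{equation}
By (v), $\Psi(a,b)\leq Ba$. We identify a finite set $S$ of coordinates with the view $W_S$. Property (iv) removes the common part of two such views, giving
\begin{equation}
 r(S|S')=\Psi(|S\setminus S'|,|S'\setminus S|).
 \label{eq:coordinate}
\end{equation}
Exchanging coordinates in two stages and using \eqref{eq:triangle}, we obtain
\begin{equation}
 \Psi(a+a',b+b')\leq\Psi(a,b)+\Psi(a',b').
 \label{eq:subadditive}
\end{equation}
By subadditivity and (v), the limit
\begin{equation}
 \alpha\coloneqq\lim_{a\to\infty}\frac{\Psi(a,a)}a
 \label{eq:alpha}
\end{equation}
exists and satisfies $\delta/4\leq\alpha\leq B$.

The constant $\alpha$ is defined by strings of equal length. One might expect a much longer conditioning string to leave less rank. The next lemma shows that it cannot reduce the rank below $\alpha$ per bit. This is the step that permits $k/m$ to be arbitrarily close to two.

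\begin{lemma}[A lower bound independent of the conditioning length]\label{lem:long}
For all integers $a,b\geq1$, we have $\Psi(a,b)\geq\alpha a$.
\end{lemma}
\begin{proof}
Fix $J\geq2$. Choose pairwise disjoint groups of coordinates $A_1,\ldots,A_J,C_1,\ldots,C_J$, each of size $qa$, and a further disjoint set $Q$ of size $qb$. All terms $o(q)$ below refer to $q\to\infty$ with $a,b,J$ fixed.

For sets $S,S'$ that are each unions of exactly $J$ of the $2J$ groups, let $D(S,S')$ count the groups in $S\setminus S'$. Equations~\eqref{eq:coordinate} and~\eqref{eq:alpha} give
\begin{equation}
 r(S|S')=\alpha qa\,D(S,S')+o(q).
 \label{eq:linear}
\end{equation}
Say that $S'$ lies \emph{between} $S$ and $S''$ if $D(S,S'')=D(S,S')+D(S',S'')$. In that case,
\begin{equation}
 \begin{aligned}
 r(S'|S,S'')&=r(S'|S'')+r(S|S',S'')-r(S|S'')\\
 &\leq r(S'|S'')+r(S|S')-r(S|S'')=o(q).
 \end{aligned}
 \label{eq:between}
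\end{equation}

Let $A=\bigcup_iA_i$ and $C=\bigcup_iC_i$, and define
\begin{equation}
 S_{ij}\coloneqq(C\setminus C_j)\cup A_i,\qquad
 P_i\coloneqq A_1\cup\cdots\cup A_i\cup C_{i+1}\cup\cdots\cup C_J.
\end{equation}
Let $F$ be the set of views in the first row and the first column of the array $(S_{ij})$. For $i\geq2$, the set $S_{ii}$ lies between $S_{i1}$ and $S_{1i}$: it has distance one from each, and they have distance two. Also, $P_i$ lies between $P_{i-1}$ and $S_{ii}$: its distances from them are $1$ and $i-1$, and they have distance $i$. Since $P_1=S_{11}$ and $P_J=A$, repeated use of \eqref{eq:between} gives $r(A|F)=o(q)$. Hence
\begin{equation}
 \alpha qaJ=r(A|C)+o(q)\leq r(F|C)+o(q).
 \label{eq:cross}
\end{equation}

We bound the row and the column separately. Every set in the first row is contained in $C\cup A_1$, so
\begin{equation}
 r(S_{11},\ldots,S_{1J}|C)\leq r(C\cup A_1|C)\leq Bqa.
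\end{equation}
For the column, set $Q'=(C\setminus C_1)\cup Q$. By \eqref{eq:triangle}, \eqref{eq:coordinate}, and \eqref{eq:subadditive},
\begin{equation}
 \begin{aligned}
 r(S_{11},\ldots,S_{J1}|C)&\leq r(Q'|C)+\sum_{i=1}^Jr(S_{i1}|Q')\\
 &\leq Bqb+J\Psi(qa,qb)\leq Bqb+Jq\Psi(a,b).
 \end{aligned}
\end{equation}
Substitute both bounds in \eqref{eq:cross}, divide by $qJ$, and let $q\to\infty$. This gives
\begin{equation}
 \alpha a\leq\Psi(a,b)+\frac{B(a+b)}J.
\end{equation}
Letting $J\to\infty$ proves the lemma.
\end{proof}

\subsection{Exactly independent strings with prescribed lengths}
Lemma~\ref{lem:long} applies only to views that are exactly uniform and exactly independent. Approximate independence is insufficient, since $r$ is not known to be continuous in total variation. We can, however, afford to append a short uniform string to a view. The next lemma uses this freedom to realize each conditional entropy of the distribution \eqref{eq:kaced}.

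Let $\cP$ be the set of pairs $v=(i,S)$ with $i\in[5]$, $S\subseteq[5]\setminus\{i\}$, and $h(i|S)>0$. Given views $(Z_v)_{v\in\cP}$, write
\begin{equation}
 \cZ_S\coloneqq\{Z_{(j,S')}:(j,S')\in\cP,\ j\in S\}.
\end{equation}

\begin{lemma}[Exact realization of conditional entropies]\label{lem:strings}
For every sufficiently large power of two $n$, there are a uniform view $M$ of length $\ell=nh([5])+o(n)$ and views $Z_v,\xi_v,Z'_v,R_v$, indexed by $v=(i,S)\in\cP$, such that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $Z_v$ is a function of $M$.
\item $\xi_v$ has length $\log n$, and $Z_v\vee\xi_v$ is uniform and determines $Z'_v$.
\item $Z'_v$ has length $t_v=nh(i|S)-o(n)$, and $Z'_v\vee R_v$ is uniform.
\item Every view in $\cZ_S$ is a function of $R_v$.
\end{enumerate}
\end{lemma}

The proof, given in Appendix~\ref{app:strings}, hashes sequences of a fixed joint type and then removes the remaining bias by flipping single bits.

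\subsection{Completion of the proof}
\begin{proof}[Proof of the converse in Theorem~\ref{thm:main}]
By \eqref{eq:b-beta}, it suffices to prove that, for some $m_0$,
\begin{equation}
 b(G_{k,m})>B\qquad\text{whenever }m\geq m_0\text{ and }k\geq(2+\delta)m.
 \label{eq:b-unbounded}
\end{equation}
Suppose otherwise. Proposition~\ref{prop:limit} supplies $r$, and \eqref{eq:alpha} supplies $\alpha>0$. Take the views from Lemma~\ref{lem:strings}, and let $Q$ be a uniform view of length $\ell$ independent of all of them. Define
\begin{equation}
 g_n(S)\coloneqq r(\cZ_S|Q),\qquad S\subseteq[5].
\end{equation}
By Lemma~\ref{lem:grouping}, $g_n\in\cK([5])$. Property (a) and \eqref{eq:alpha} bound its total rank:
\begin{equation}
 g_n([5])\leq r(M|Q)=\Psi(\ell,\ell)=\alpha nh([5])+o(n).
 \label{eq:total}
\end{equation}

We next bound its increments. Let $v=(i,S)\in\cP$. By (b), (iv), and (v),
\begin{equation}
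 r(Z'_v|Z_v)\leq r(Z_v\vee\xi_v|Z_v)=r(\xi_v)\leq B\log n.
\end{equation}
By (c), the views $Z'_v$ and $R_v\vee Q$ are independent and uniform. Using (d), the triangle inequality, and Lemma~\ref{lem:long} in turn, we obtain
\begin{equation}
 \begin{aligned}
 g_n(i|S)&\geq r(Z_v|R_v\vee Q)\\
 &\geq r(Z'_v|R_v\vee Q)-r(Z'_v|Z_v)\\
 &\geq\alpha t_v-B\log n=\alpha nh(i|S)-o(n).
 \end{aligned}
 \label{eq:increments}
\end{equation}
If $h(i|S)=0$, then $g_n(i|S)\geq\alpha nh(i|S)$ holds trivially.

By \eqref{eq:total}, the functions $g_n/(\alpha n)$ are bounded. Let $g\in\cK([5])$ be a limit point. Equation~\eqref{eq:increments} shows that $g-h$ is nondecreasing. This difference vanishes at $\emptyset$, and it is nonpositive at $[5]$ by \eqref{eq:total}. Therefore $g=h$, which contradicts Lemma~\ref{lem:kaced}.
\end{proof}

\section{Sharpness and further consequences}\label{sec:consequences}
We first show that the constant two in Theorem~\ref{thm:main} cannot be improved. We then express the advantage in terms of the number of files, and finally return to the erasure channel.

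\subsection{No advantage at rate two}
At rate two, the polymatroid inequalities force the files in each set $E(v)$ to be aligned. A classical linear code can implement this alignment, as in~\cite{BKL10,MCJ14}.

\begin{theorem}[The threshold for a quantum advantage]\label{thm:threshold}
If $\bq(G)\leq2$, then $\bcl(G)=\bq(G)$, and the common value is one or two.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:code-rank} and compactness give a feasible polymatroid $g$ with $g(V)\leq\bq(G)$. Every file satisfies $g(v)\geq1$. If all the sets $E(v)$ are empty, storing the bitwise sum of the files shows that both rates equal one.

Otherwise, for each $v$ with $E(v)\neq\emptyset$,
\begin{equation}
 g(V)\geq g(v|E(v))+g(E(v))\geq2.
 \label{eq:two}
\end{equation}
Thus $\bq(G)=2$ and $g(E(v))=1$. Declare $v'\sim v''$ if $g(v'|v'')=g(v''|v')=0$. This is an equivalence relation by \eqref{eq:triangle}. Each nonempty $E(v)$ lies in one class. That class does not contain $v$, since $g(v|v')\geq g(v|E(v))\geq1$ for $v'\in E(v)$.

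Regard the files as elements of a field of size $2^t\geq|V|$. Choose field elements $\lambda_v$ that are equal exactly for equivalent files, and store $\sum_vx_v$ and $\sum_v\lambda_vx_v$. After subtracting the surviving files, the decoder has two independent linear equations for $x_v$ and $\sum_{v'\in E(v)}x_{v'}$. If $E(v)$ is empty, the first stored sum already suffices. Hence $\bcl(G)\leq2$.
\end{proof}

One file has rate one, and two files that are always erased together have rate two. Theorems~\ref{thm:main} and~\ref{thm:threshold} therefore prove \eqref{eq:intro-threshold}.

\subsection{A separation polynomial in the number of files}
Let $G$ and $G'$ be instances with file sets $V,V'$ and erased sets $E(\cdot),E'(\cdot)$. Their lexicographic product $G\bullet G'$ has file set $V\times V'$. The files erased along with $(v,v')$ are those in
\begin{equation}
 \big(E(v)\times V'\big)\cup\big(\{v\}\times E'(v')\big).
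\end{equation}

\begin{theorem}[Polynomial separation]\label{thm:polynomial}
For every $s\geq1$, there are a constant $c>0$ and instances $G$ with arbitrarily large file sets $V$ such that $\bcl(G)\geq|V|^c$ and $\bq(G)\leq|V|^{c/s}$. The quantum bound is achieved with zero error.
\end{theorem}
\begin{proof}
We first show that $b(G\bullet G')\geq b(G)b(G')$. Let $g$ be a classical rank function feasible for the product. For each $v$, Lemma~\ref{lem:grouping} shows that
\begin{equation}
 S'\longmapsto g\big(\{v\}\times S'\,\big|\,E(v)\times V'\big)
\end{equation}
is a classical rank function. It is feasible for $G'$, so its value at $V'$ is at least $b(G')$. Consequently, $S\mapsto g(S\times V')/b(G')$ is a classical rank function feasible for $G$. This proves the inequality.

Next suppose that $G$ and $G'$ have $(\ell,m)$ and $(\ell',m')$ representations. Taking independent copies gives an $(\ell\ell',m\ell')$ representation $(u_v)_v$ of $G$ and an $(m\ell',mm')$ representation $(u'_{v'})_{v'}$ of $G'$. Conditionally on the strings indexed by $E(v)$, the input $u_v(W)$ to the second representation is uniform. Thus the functions $u'_{v'}\circ u_v$ form an $(\ell\ell',mm')$ representation of the product.

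By \eqref{eq:b-unbounded}, choose $m$ with $b(G_{3m,m})\geq3^s$, and let $\nu$ be the number of files of this instance. Its $j$th lexicographic power has $\nu^j$ files and classical rate at least $3^{sj}$. By Lemma~\ref{lem:phase}, it has a zero-error quantum code of rate $3^j$. Take $c=s\log3/\log\nu$.
\end{proof}

\subsection{A three-way separation over the erasure channel}
Suppose now that the encoder reaches the decoder through $N$ uses of the $d$-dimensional quantum erasure channel. Each input is delivered intact with probability $1-p$ and is otherwise replaced by an orthogonal flag. As before, the decoder holds $X_{K(v)}$ and wants $X_v$, and the encoder does not know $v$.

Define the cost of a sequence of codes, with $t\to\infty$ and vanishing error for every $v$, as $\limsup(N\log d)/t$. Let $\gamma_{\mathrm{cl}}$ and $\gamma_{\mathrm q}$ be the optimal costs without feedback, using computational-basis inputs and arbitrary quantum inputs, respectively. Let $\gamma_{\mathrm{fb}}$ be the optimal cost with free classical feedback, which may begin before the first channel use.

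\begin{corollary}[First-order separation with side information]\label{cor:erasure}
Fix $p\in[0,1)$, $\delta>0$, and $B>2+\delta$. There are an instance and a dimension $d$ for which
\begin{equation}
 \gamma_{\mathrm{fb}}\leq\frac1{1-p},\qquad
 \frac2{1-p}\leq\gamma_{\mathrm q}\leq\frac{2+\delta}{1-p},\qquad
 \gamma_{\mathrm{cl}}\geq\frac B{1-p}.
\end{equation}
The upper bound on $\gamma_{\mathrm q}$ is achieved with inputs that are product states across channel uses. If $p<1/2$, the same bounds hold for $d=2$, except that the upper bound on $\gamma_{\mathrm q}$ becomes $(2+\delta)/(1-2p)$ and uses entangled inputs.
\end{corollary}
\begin{proof}
By \eqref{eq:b-unbounded}, choose $G=G_{k,m}$ with $2<k/m\leq2+\delta$ and $b(G)\geq B$. Without feedback, the channel's erasure pattern is independent of the files. Conditioning on it and applying Holevo's bound gives $I(X;Y)\leq N(1-p)\log d$ for the output $Y$. Lemma~\ref{lem:code-rank} then gives $(1-p)\gamma_{\mathrm{cl}}\geq b(G)$. The sets $E(\pi)$ are nonempty because $k\geq2m$, so the same lemma and \eqref{eq:two} give $(1-p)\gamma_{\mathrm q}\geq2$.

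With feedback, the decoder announces $v$, and the encoder sends $X_v$ at the classical capacity $(1-p)\log d$.

Without feedback, take $d=2^k$. Encode each file with a length-$N$ code for the classical erasure channel with alphabet $\bits^m$, such that $t/N\to(1-p)m$ and the error vanishes. In channel use $j$, send the state \eqref{eq:phase-state} formed from the $j$th code symbols of all the files. The decoder can compute the symbols of the files it holds. It therefore recovers the $j$th symbol of the desired file at every unerased position, and then decodes that file. The cost is $k/(m(1-p))$.

For $d=2$ and $p<1/2$, send the parity node of Lemma~\ref{lem:phase} using a quantum error-correcting code. The quantum capacity of this channel is $1-2p$~\cite{BDS97}, which gives the stated bound.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

\subsection{Summary of results}
When erased classical files are repaired from surviving files and one parity node, a quantum node can reduce the asymptotic redundancy by an unbounded factor. There is no advantage at quantum rates up to two. For every budget above two, there are instances that a zero-error quantum code solves within that budget and whose classical rate is arbitrarily large. Products of these instances give polynomial gaps, and the advantage survives transmission over the erasure channels of Corollary~\ref{cor:erasure}.

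\subsection{Directions for future research}
The growth of $\bcl(G_{k,m})$ remains unknown. It would be valuable to decide whether a bounded quantum rate is compatible with a classical rate polynomial in the number of files. At the other extreme, the smallest instance with $\bq<\bcl$ is also unknown.

Remark~\ref{rem:one-decoder} leaves open the corresponding question for a fixed network in which all receivers decode at once. A separation there would need a network that forces a classical sender to prepare for several demands, although each quantum message reaches only one receiver.

Finally, our separations use several files and side information. They do not settle the question raised in~\cite{Wil26} of whether nonorthogonal or entangled codewords improve the low-rate error exponent for a single message.

\begin{thebibliography}{GKKRW07}
\bibitem[AHLSW08]{AHLSW08} N.~Alon, A.~Hassidim, E.~Lubetzky, U.~Stav, and A.~Weinstein. Broadcasting with side information. In \emph{Proc.\ FOCS}, 2008. arXiv:0806.3246.
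\bibitem[BBJK11]{BBJK11} Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol. Index coding with side information. \emph{IEEE Trans.\ Inf.\ Theory}, 57, 2011.
\bibitem[BDS97]{BDS97} C.~H. Bennett, D.~P. DiVincenzo, and J.~A. Smolin. Capacities of quantum erasure channels. \emph{Phys.\ Rev.\ Lett.}, 78:3217, 1997.
\bibitem[BJK04]{BJK04} Z.~Bar-Yossef, T.~S. Jayram, and I.~Kerenidis. Exponential separation of quantum and classical one-way communication complexity. In \emph{Proc.\ STOC}, 2004.
\bibitem[BK98]{BK98} Y.~Birk and T.~Kol. Informed-source coding-on-demand (ISCOD) over broadcast channels. In \emph{Proc.\ INFOCOM}, 1998.
\bibitem[BKL10]{BKL10} A.~Blasiak, R.~Kleinberg, and E.~Lubetzky. Index coding via linear programming. arXiv:1004.1379, 2010.
\bibitem[BKL11]{BKL11} A.~Blasiak, R.~Kleinberg, and E.~Lubetzky. Lexicographic products and the power of non-linear network coding. In \emph{Proc.\ FOCS}, 2011. arXiv:1108.2489.
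\bibitem[CY02]{CY02} T.~H. Chan and R.~W. Yeung. On a relation between information inequalities and group theory. \emph{IEEE Trans.\ Inf.\ Theory}, 48, 2002.
\bibitem[EFW12]{EFW12} A.~Eskin, D.~Fisher, and K.~Whyte. Coarse differentiation of quasi-isometries I: Spaces not quasi-isometric to Cayley graphs. \emph{Ann.\ of Math.}, 176, 2012.
\bibitem[Fan26]{Fan26} M.~Fanizza. Quantum entropies violate classical entropy inequalities without entanglement. arXiv:2612.06097, 2026.
\bibitem[Gav26]{Gav26} D.~Gavinsky. Asymptotic advantage of quantum one-way and SMP communication for total functions. arXiv:2611.07318, 2026.
\bibitem[GKKRW07]{GKKRW07} D.~Gavinsky, J.~Kempe, I.~Kerenidis, R.~Raz, and R.~de~Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. In \emph{Proc.\ STOC}, 2007.
\bibitem[HNAU26]{HNAU26} L.~Hu, M.~Nomeir, A.~Aytekin, and S.~Ulukus. Breaking the storage-bandwidth tradeoff in distributed storage with quantum entanglement. arXiv:2601.10676, 2026.
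\bibitem[Hol73]{Hol73} A.~S. Holevo. Bounds for the quantity of information transmitted by a quantum communication channel. \emph{Probl.\ Inf.\ Transm.}, 9, 1973.
\bibitem[Kac18]{Kac18} T.~Kaced. Information inequalities are not closed under polymatroid duality. \emph{IEEE Trans.\ Inf.\ Theory}, 64, 2018. Numbering follows the preprint \emph{The entropy region is not closed under duality}, arXiv:1611.04109.
\bibitem[LMMOR12]{LMMOR12} D.~Leung, L.~Man\v{c}inska, W.~Matthews, M.~Ozols, and A.~Roy. Entanglement can increase asymptotic rates of zero-error classical communication over classical channels. \emph{Commun.\ Math.\ Phys.}, 311, 2012. arXiv:1009.1195.
\bibitem[LS09]{LS09} E.~Lubetzky and U.~Stav. Nonlinear index coding outperforming the linear optimum. \emph{IEEE Trans.\ Inf.\ Theory}, 55, 2009. arXiv:0806.1919.
\bibitem[MCJ14]{MCJ14} H.~Maleki, V.~R. Cadambe, and S.~A. Jafar. Index coding---an interference alignment perspective. \emph{IEEE Trans.\ Inf.\ Theory}, 60, 2014.
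\bibitem[MMRV02]{MMRV02} K.~Makarychev, Y.~Makarychev, A.~Romashchenko, and N.~Vereshchagin. A new class of non-Shannon-type inequalities for entropies. \emph{Commun.\ Inf.\ Syst.}, 2(2):147--166, 2002.
\bibitem[SJ15]{SJ15} H.~Sun and S.~A. Jafar. Index coding capacity: How far can one go with only Shannon inequalities? \emph{IEEE Trans.\ Inf.\ Theory}, 61, 2015. arXiv:1303.7000.
\bibitem[Sun26]{Sun26} H.~Sun. Which classical entropy inequalities hold for quantum states? A five-party counterexample and the pure Gaussian cone. arXiv:2612.03820, 2026.
\bibitem[Wil26]{Wil26} M.~M. Wilde. Finite-blocklength classical communication over the quantum erasure channel with and without classical feedback. arXiv:2610.00440, 2026.
\end{thebibliography}

\appendix
\section{Construction of the exactly independent strings}\label{app:strings}
This appendix proves Lemma~\ref{lem:strings}. We say that a random string $Z\in\bits^t$ is \emph{$\eta$-flat given $Y$} if
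\begin{equation}
 \left|2^t\Pr(Z=z|Y=y)-1\right|\leq\eta
\end{equation}
for every $z$ and every $y$ of positive probability. By averaging, $Z$ is then also $\eta$-flat given any function of $Y$.

For $j\leq t$, let $e_j\in\bits^t$ be the $j$th unit vector, and set $e_j=0$ for $j>t$. The first lemma shows that a sufficiently flat string can be made exactly independent of $Y$ by flipping at most one bit.

\begin{lemma}[Removing a small bias]\label{lem:flip}
Let $n>t$ be a power of two, and let $Z\in\bits^t$ be $\eta$-flat given $Y$, where $\eta\leq1/n$. The law of $(Z,Y)$ can be extended by a variable $\xi\in[n]$ so that:
\begin{enumerate}[label=\textup{(\arabic*)}]
\item $Z\oplus e_\xi$ is uniform and independent of $Y$.
\item $|n2^t\Pr(Z=z,\xi=j|Y=y)-1|\leq n\eta/2$ for all $z,j,y$.
\item If $Z$ is uniform, then $(Z,\xi)$ is uniform.
\item If the probabilities of $(Z,Y)$ are dyadic rationals, then so are those of $(Z,Y,\xi)$.
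\end{enumerate}
\end{lemma}
\begin{proof}
Fix $y$ and set $\mu_0(z)=\Pr(Z=z|Y=y)-2^{-t}$. Let $\mu_j$ be the average of $\mu_0$ over the first $j$ coordinates of $z$, so that $\mu_t=0$. For $1\leq j\leq t$, define
\begin{equation}
 \Delta_j(z)\coloneqq\mu_{j-1}(z)-\mu_j(z)
 =\frac12\big(\mu_{j-1}(z)-\mu_{j-1}(z\oplus e_j)\big).
\end{equation}
These functions sum to $\mu_0$ and satisfy $\Delta_j(z\oplus e_j)=-\Delta_j(z)$. Also set $\Delta_{t+1}=\mu_0$ and $\Delta_j=0$ for $j>t+1$. Every $\Delta_j$ is bounded in absolute value by $\eta2^{-t}$. Define
\begin{equation}
 \Pr(Z=z,\xi=j|Y=y)\coloneqq\frac1{n2^t}+\frac12\Delta_j(z).
 \label{eq:flip}
\end{equation}
These numbers are nonnegative and satisfy (2). Their sum over $j$ is $2^{-t}+\mu_0(z)$, so the law of $(Z,Y)$ is unchanged. Moreover,
\begin{equation}
 \Pr(Z\oplus e_\xi=z|Y=y)
 =2^{-t}-\frac12\sum_{j=1}^t\Delta_j(z)+\frac12\mu_0(z)=2^{-t},
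\end{equation}
which proves (1).

If $Z$ is uniform, then the average of $\mu_0$ over $y$ is zero. Each $\Delta_j$ is linear in $\mu_0$, so its average is zero as well, proving (3). Finally, multiplying \eqref{eq:flip} by $\Pr(Y=y)$ gives a linear combination of the probabilities of $(Z,Y)$ with dyadic coefficients. This proves (4).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:strings}]
The set $\cP$ is fixed, so all implicit constants below are absolute. For $v=(i,S)\in\cP$, set
\begin{equation}
 t_v\coloneqq\lfloor nh(i|S)-\sqrt n\rfloor.
\end{equation}
Since $0<h(i|S)\leq1$, we have $1\leq t_v<n$ for large $n$.

\emph{Step 1: hashing a type class.}
The probabilities of $(\theta_1,\ldots,\theta_5)$ are multiples of $1/16$. Let $\cT$ be the set of tuples $U=(U_1,\ldots,U_5)$ of $n$-bit strings whose joint empirical distribution is exactly this distribution. If $U$ is uniform on $\cT$, then $U_S$ is uniform on the corresponding marginal type class, which has size $2^{nh(S)+O(\log n)}$. Hence
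\begin{equation}
 \Pr(U_i=x|U_S=y)\leq2^{-nh(i|S)+O(\log n)}
 \label{eq:min-entropy}
\end{equation}
for every $x$ and every possible $y$.

Let $M_0$ be a uniform string of length $\ell_0=\lceil\log|\cT|\rceil$. Redefine $U$ as the image of $M_0$ under a map onto $\cT$ whose fibers have size one or two. Conditional probabilities change by at most a factor of two, so \eqref{eq:min-entropy} still holds. Also, $\ell_0\geq t_v$ for large $n$.

For each $v=(i,S)$, choose a uniformly random function $\varphi_v\colon\bits^n\to\bits^{t_v}$. For fixed $y$ and $z$, the probability $\Pr(\varphi_v(U_i)=z|U_S=y)$ is a sum of independent terms, each bounded by \eqref{eq:min-entropy}, and its mean is $2^{-t_v}$. By the Chernoff bound, its relative deviation from the mean exceeds $n^{-4}$ with probability at most
\begin{equation}
 2\exp\!\left(-\tfrac13n^{-8}2^{\sqrt n-O(\log n)}\right).
\end{equation}
There are only $2^{O(n)}$ triples $(v,y,z)$. We can therefore fix the functions so that each $\widehat Z_v\coloneqq\varphi_v(U_i)$ is $n^{-4}$-flat given $U_S$.

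\emph{Step 2: making the marginals exactly uniform.}
Apply Lemma~\ref{lem:flip} to $\widehat Z_v$ with constant $Y$. It gives conditional probabilities
\begin{equation}
 \kappa_v(j|z)=\frac{1+O(n^{-3})}n
\end{equation}
such that adding $e_j$ with probability $\kappa_v(j|\widehat Z_v)$ produces a uniform string. We round these probabilities so that they can be sampled with $4\log n$ bits.

Consider the bipartite multigraph with one edge $(w,j)$ from $w\in\bits^{\ell_0}$ to $\widehat Z_v(w)\oplus e_j$ for each $j\in[n]$. Give this edge the weight $n^4\kappa_v(j|\widehat Z_v(w))$. The total weight is $n^4$ at each left vertex and $n^42^{\ell_0-t_v}$ at each right vertex, and both numbers are integers. The incidence matrix of a bipartite multigraph is totally unimodular. Hence every weight can be rounded up or down to an integer without changing any vertex total.

Take a fresh uniform string $M_v$ of length $4\log n$. Define $\zeta_v=\zeta_v(M_0,M_v)\in[n]$ so that, when $M_0=w$, the number of values of $M_v$ giving $\zeta_v=j$ is the rounded weight of $(w,j)$. Set
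\begin{equation}
 Z_v\coloneqq\widehat Z_v\oplus e_{\zeta_v},\qquad
 M\coloneqq\big(M_0,(M_v)_{v\in\cP}\big).
\end{equation}
The totals at the right vertices show that $Z_v$ is exactly uniform. The length of $M$ is $nh([5])+O(\log n)$, and (a) holds.

Given $M_0$, the variables $\zeta_v$ are independent, and each takes each value with probability $(1+O(n^{-3}))/n$. Write $\zeta=(\zeta_v)_v$. The law of $(M_0,\zeta)$ is thus pointwise within a factor $1+O(n^{-3})$ of the law under which $\zeta$ is uniform and independent of $M_0$. Under the latter law, $Z_v$ is $n^{-4}$-flat given $(U_S,\zeta)$. Under the actual law it is therefore $O(n^{-3})$-flat given $(U_S,\zeta)$. Every view in $\cZ_S$ is a function of $(U_S,\zeta)$. For large $n$, it follows that $Z_v$ is $n^{-1}$-flat given the tuple $Y_v$ of views in $\cZ_S$.

\emph{Step 3: making the independence exact.}
Apply Lemma~\ref{lem:flip} to $(Z_v,Y_v)$. The probabilities of this pair are dyadic, since it is a function of $M$. The probabilities of $(Z_v,Y_v,\xi_v)$ are therefore dyadic too. Append sufficiently many fair bits to $M$, and call the resulting string $M^+$. We can then partition each fiber of $(Z_v,Y_v)$ into parts of the prescribed sizes, which realizes $\xi_v$ as a function of $M^+$. Identify $[n]$ with $\bits^{\log n}$, and set $Z'_v\coloneqq Z_v\oplus e_{\xi_v}$. Property (b) follows from part (3) of Lemma~\ref{lem:flip}.

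By part (1), $Z'_v$ is uniform and independent of $Y_v$. Thus, for each $y$, all fibers of $Z'_v$ contain the same number of values of $M^+$ with $Y_v=y$. Sort each fiber of $Z'_v$ by the value of $Y_v$, breaking ties arbitrarily. Let $R_v$ be the position of $M^+$ in its sorted fiber, written as a bit string. The map $M^+\mapsto(Z'_v,R_v)$ is a bijection between bit strings of equal length, and $R_v$ determines $Y_v$. This proves (c) and (d).
\end{proof}

\end{document}
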